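\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathcal X}
\newcommand{\I}{\mathcal I}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Move}{\mathsf{Move}}

\title{Efficient $\Phi$-Regret Minimization by Tracking Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard way to minimize regret against a family $\Phi$ of deviations is to compute a fixed point of a new map in every round. We show that this can be avoided for affine deviations of an arbitrary convex set. For a finite family, our deterministic algorithm has the optimal regret $O(\sqrt{T\log|\Phi|})$ and evaluates $O(\log^2T)$ mixtures of deviations per round on average, where the known dimension-free method needs about $\sqrt T$. A single evaluation per round suffices at the price of a polylogarithmic factor in the regret. The bounds do not depend on the dimension or on any mixing time, and they extend to convex families with a self-concordant barrier. In extensive-form games with $d$ sequences we obtain linear-swap regret $O(d\sqrt T)$ with $O(d^2\log^2T)$ arithmetic operations per round on average, which is nearly the cost of writing down one deviation. Affinity is essential: for nonlinear deviations, black-box methods need $\Omega(\sqrt T)$ evaluations per round to reach regret $O(\sqrt T)$.
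\end{abstract}

\section{Introduction}

Let $\X$ be a convex subset of a real vector space, and let $y\in\X$ be a known point. Let $\Phi=\{\phi_\theta:\theta\in\Theta\}$ be a family of maps from $\X$ to itself, called \emph{deviations}, indexed by a compact convex set $\Theta\subset\R^k$. Suppose that $\phi_\theta(x)$ is affine in $x$ for each $\theta$, and affine in $\theta$ for each $x$. In rounds $t=0,\ldots,T-1$ a learner plays $x_t\in\X$, after which an adversary chooses an affine utility $u_t:\X\to[0,1]$. The learner wants
\begin{align}
\label{eq:regret}
\Reg_T(\theta)=\sum_{t=0}^{T-1}\Big(u_t(\phi_\theta(x_t))-u_t(x_t)\Big)
\end{align}
to be small for all $\theta$. This paper asks how much computation that takes. Our unit of cost is an \emph{evaluation}, meaning the computation of $\phi_\theta(x)$ for one pair $(\theta,x)$. In coordinates, this is one matrix-vector product.

The criterion \eqref{eq:regret} is known as $\Phi$-regret \cite{GJ03,SL07}. It includes external, internal and swap regret \cite{BM07}, as well as linear-swap regret in extensive-form and convex games \cite{FP23,ZFS24,DFFPS25}. The standard algorithms follow the template of Gordon, Greenwald and Marks \cite{GGM08}. An external-regret algorithm chooses $\theta_t$ against the rewards $\ell_t(\theta)=u_t(\phi_\theta(x_t))$, and the learner plays a fixed point of $\phi_{\theta_t}$. The fixed point is often the expensive part. It dominates, for example, the running time of the linear-swap algorithm of Zhang, Farina and Sandholm \cite{ZFS24}. Hazan and Kale \cite{HK07} proved that a no-regret learner can be used to find approximate fixed points. Their reduction, however, extracts one fixed point from an entire run. It leaves open whether the learner has to pay for one in every round.

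Attempts to avoid this cost go back to Hart and Mas-Colell \cite{HM00}, whose adaptive procedure replaces the stationary distribution of a Markov chain by one step of the chain. Their convergence theorem is asymptotic, as is the extensive-form version in \cite{Zhang22}. Greenwald, Li and Schudy \cite{GLS08} used power iteration for internal regret and obtained a slower rate than with exact fixed points. The multiscale algorithms of \cite{DDFG24,PR24} need no fixed points, but their number of rounds is exponential in the inverse accuracy. Stochastic matrices admit almost-linear-time solvers \cite{CKPPRSV17}, which rely on the structure of graph Laplacians. For a general family, the best dimension-free method we know is that of Zhang, Anagnostides, Farina and Sandholm \cite{ZAFS24}. It averages $m$ iterates of $\phi_{\theta_t}$ and so adds $T/m$ to the regret. Regret of order $\sqrt T$ then costs order $\sqrt T$ evaluations per round. If each point is held for $m$ rounds, so that the cost per round is constant, the regret bound becomes $T^{2/3}$.

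We show that for affine deviations this trade-off disappears, up to logarithms. Polylogarithmically many evaluations per round recover, within a constant factor, the regret bound obtained with exact fixed points. The only other work is one regularized-leader computation per round, which the standard template also needs. Nothing is assumed about $\X$ beyond convexity.

The algorithm follows the moving fixed point by warm starts. Narayanan and Rakhlin \cite{NR13} use warm starts to follow a moving distribution with a few steps of a Markov chain, and they control the error by a lower bound on conductance. Our maps need not contract at all, so we need a different argument. It has two parts. First, an affine deviation can be viewed as a random deviation. The errors along a composition then add in squares, as Hellinger distances do. Second, we warm-start along a binary tree of past rounds and let the learning rate decrease with the level in the tree. This puts negative terms into the external regret, and these terms pay for the tracking error. Negative movement terms are familiar from optimistic learning \cite{RS13,SALS15}, where they compare consecutive rounds; we need them at every time scale. Multiplicative stability of the deviations is also used in \cite{CP20,AFKLLS22}, to compare exact stationary distributions on the simplex.

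Section~\ref{sec:geometry} introduces a distance between deviations and the regularizers that control it. Section~\ref{sec:algorithm} defines the algorithm, and Section~\ref{sec:tracking} gives the main results. Applications follow in Section~\ref{sec:apps} and deferred proofs in Section~\ref{sec:proofs}. Section~\ref{sec:nonlinear} proves the lower bound for nonlinear deviations, and Section~\ref{sec:barriers} lists the facts about barriers that we use.

\section{Geometry of the Set of Deviations}
\label{sec:geometry}

For finitely supported probability distributions $p,p'$, write $H(p,p')^2=\sum_\omega(\sqrt{p(\omega)}-\sqrt{p'(\omega)})^2$. We have $H^2\le2$, and $H^2$ is at most the Kullback--Leibler divergence and at most the $\chi^2$ divergence, in either order of the arguments. For $\theta,\theta'\in\Theta$ define
$$h(\theta,\theta')=\inf\big\{H(p,p'):\ p,p'\text{ finitely supported on }\Theta,\text{ with means }\theta,\theta'\big\}.$$
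The following inequality takes the place of a mixing assumption.

\begin{theorem}
\label{thm:hellinger}
If $f:\Theta^n\to[0,1]$ is affine in each argument separately, then
$$|f(\theta_1,\ldots,\theta_n)-f(\theta'_1,\ldots,\theta'_n)|\le\Big(\sum_{i=1}^n h(\theta_i,\theta'_i)^2\Big)^{1/2}.$$
\end{theorem}

We will apply it to $f=u(\phi_{\theta_n}\circ\cdots\circ\phi_{\theta_1}(x))$. Moving each of $n$ composed maps by a distance $\eta$ thus changes the outcome by at most $\eta\sqrt n$.

A \emph{regularizer} is a lower semicontinuous function $R:\Theta\to[0,\infty]$ with minimum zero. For an affine function $z$ on $\Theta$, let
$$\Psi(z)=\max_{\theta\in\Theta}\{z(\theta)-R(\theta)\},\qquad D_z(\theta)=\Psi(z)-z(\theta)+R(\theta)\ge0,$$
and fix a maximizer $\theta[z]$, the \emph{regularized leader}. We call $R$ \emph{admissible} if
\begin{align}
\label{eq:admissible}
h(\theta[z],\theta)^2\le D_z(\theta)\qquad\text{for all affine $z$ and all }\theta\in\Theta.
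\end{align}
Two standard choices have this property. The second was introduced to online learning in \cite{AHR08}.

\begin{lemma}
\label{lem:admissible}
The following regularizers are admissible.
\begin{enumerate}
\item[(a)] $R(\theta)=\KL(\theta\,\|\,\mathrm{uniform})$, when $\Theta$ is a probability simplex.
\item[(b)] $R=7(F-\min F)$, when $\Theta$ has non-empty interior and $F$ is a self-concordant barrier for it.
\end{enumerate}
\end{lemma}

\section{The Algorithm}
\label{sec:algorithm}

\subsection{Moving a Point}

Suppose that $x$ is nearly fixed by $\phi_\theta$, and that we want a point nearly fixed by $\phi_{\theta'}$. Given a budget of $n$ evaluations, we change the map gradually while iterating it. Set
\begin{align}
\label{eq:move}
\vartheta_i=\cos^2\!\Big(\frac{\pi i}{2n}\Big)\,\theta+\sin^2\!\Big(\frac{\pi i}{2n}\Big)\,\theta',\qquad
\Move(x;\theta,\theta',n)=\phi_{\vartheta_n}\circ\cdots\circ\phi_{\vartheta_1}(x).
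\end{align}
Here $\vartheta_0=\theta$ and $\vartheta_n=\theta'$. The spacing makes every step short in the distance $h$.

\begin{lemma}
\label{lem:interpolation}
The points in \eqref{eq:move} satisfy $\sum_{i=1}^n h(\vartheta_{i-1},\vartheta_i)^2\le\frac{\pi^2}{4n}\,h(\theta,\theta')^2$.
\end{lemma}

\subsection{The Schedule of Warm Starts}

Let $T\ge2$ and $J=\lceil\log_2T\rceil$. For $t\ge1$, let $2^{v(t)}$ be the largest power of two dividing $t$, and call $t^-=t-2^{v(t)}$ the \emph{parent} of $t$. This is the binary indexed tree of Fenwick \cite{Fen94}. The algorithm has parameters $\beta,\delta,q>0$. Its inverse learning rate at level $j$ is
$$b_j=\beta+(j+1)\delta.$$

\begin{center}
\fbox{\begin{minipage}{.88\textwidth}
In round $0$, set $z_0=0$ and $\theta_0=\theta[0]$, and play
$$x_0=\frac1T\sum_{i=0}^{T-1}\phi_{\theta_0}^{\,i}(y).$$
In round $t\ge1$, with $\ell_s(\theta)=u_s(\phi_\theta(x_s))$, set
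$$z_t=z_{t^-}+\frac1{b_{v(t)}}\sum_{s=t^-}^{t-1}\ell_s,\qquad\theta_t=\theta[z_t],\qquad n_t=\lceil q\,2^{v(t)}\rceil,$$
and play $x_t=\Move(x_{t^-};\theta_{t^-},\theta_t,n_t)$.
\end{minipage}}
\end{center}

All the points $x_t$ lie in $\X$. For each $j\in\{0,\ldots,J-1\}$, at most $T/2^j$ rounds have $v(t)=j$. The total number of evaluations is therefore at most
\begin{align}
\label{eq:cost}
T+\sum_{t=1}^{T-1}\big(1+q\,2^{v(t)}\big)\le(2+qJ)\,T.
\end{align}
The parent of $t+1$ lies on the path from $t$ to $0$. It is thus enough to store $z_s$, $\theta_s$, $x_s$ and the cumulative reward for the at most $J+1$ rounds $s$ on that path.

\section{Tracking the Fixed Points}
\label{sec:tracking}

Throughout this section $R$ is admissible. The regret splits into an external regret and a sum of residuals:
\begin{align}
\label{eq:split}
\Reg_T(\theta)=\sum_{t=0}^{T-1}\big(\ell_t(\theta)-\ell_t(\theta_t)\big)+\sum_{t=0}^{T-1}\rho_t,\qquad\rho_t=u_t(\phi_{\theta_t}(x_t))-u_t(x_t).
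\end{align}

\subsection{Movement along the Tree}

We bound both sums in terms of the same quantity,
$$M=\sum_{t=1}^{T-1}d_t,\qquad d_t=D_{z_{t^-}}(\theta_t).$$

\begin{lemma}
\label{lem:residual}
The residuals satisfy $\sum_{t=0}^{T-1}\rho_t\le1+\frac\pi2\sqrt{TM/q}$.
\end{lemma}

\begin{lemma}
\label{lem:negative}
For every $\theta\in\Theta$,
$$\sum_{t=0}^{T-1}\big(\ell_t(\theta)-\ell_t(\theta_t)\big)\le b_JR(\theta)+\frac T{4\beta}-\delta M.$$
\end{lemma}

We never need an upper bound on $M$. An adversary can move the leader quickly by favoring the same deviations for many rounds in a row. The higher learning rates at the low levels profit from such a trend, and Lemma~\ref{lem:negative} measures the profit.

\subsection{Main Results}

\begin{theorem}
\label{thm:main}
Let $K\ge1$ and $q>0$, and set
$$\beta=\frac12\sqrt{\frac TK},\qquad\delta=\frac\pi4\sqrt{\frac T{q(J+1)K}}.$$
The algorithm makes at most $(2+qJ)T$ evaluations and computes one regularized leader per round. For every sequence of utilities and every $\theta$ with $R(\theta)\le K$,
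$$\Reg_T(\theta)\le\Big(1+\frac\pi2\sqrt{\frac{J+1}q}\Big)\sqrt{KT}+1.$$
\end{theorem}
\begin{proof}
The cost is \eqref{eq:cost}. By the inequality of arithmetic and geometric means,
$$\frac\pi2\sqrt{\frac{TM}q}\le\delta M+\frac{\pi^2T}{16q\delta}.$$
Insert Lemmas~\ref{lem:residual} and \ref{lem:negative} into \eqref{eq:split}. The terms in $M$ cancel, leaving
$$\Reg_T(\theta)\le\Big(\beta K+\frac T{4\beta}\Big)+\Big((J+1)\delta K+\frac{\pi^2T}{16q\delta}\Big)+1.$$
The two brackets equal $\sqrt{KT}$ and $\frac\pi2\sqrt{KT(J+1)/q}$.
\end{proof}

The algorithm is deterministic, so the guarantee holds when $u_t$ is chosen after seeing $x_t$. It also holds if the game stops early, since appending zero utilities does not change the regret. The choices $q=J+1$ and $q=1/J$ give the following.

\begin{corollary}
\label{cor:amortized}
Against all $\theta$ with $R(\theta)\le K$, the algorithm achieves
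\begin{enumerate}
\item[(a)] regret at most $2.6\sqrt{KT}+1$, with at most $(2+J(J+1))T$ evaluations in total;
\item[(b)] regret $O(\sqrt{KT}\log T)$, with at most $3T$ evaluations in total.
\end{enumerate}
\end{corollary}

The work is uneven, because rounds divisible by a large power of two are expensive. It can be spread out by letting other copies of the algorithm play in the meantime.

\begin{corollary}
\label{cor:worstcase}
Against all $\theta$ with $R(\theta)\le K$, there are deterministic algorithms with
\begin{enumerate}
\item[(a)] regret at most $13\sqrt{KT}+J+1$ and $O(\log^3T)$ evaluations in every round;
\item[(b)] regret $O(\sqrt{KT}\log^{3/2}T)$ and at most one evaluation in every round.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Let $c=2+J(J+1)$. Run $J$ copies of the algorithm of Corollary~\ref{cor:amortized}(a), where copy $i$ has horizon $2^i$. In each round, consult copies $J,J-1,\ldots,1$ in turn. A consulted copy resumes the computation of its next point, using up to $2c$ evaluations. As soon as one copy finishes, we play its point and pass the utility to that copy alone. If none finishes, we play $y$.

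Suppose copy $i$ is consulted at most $2^i$ times, as is the case for $i=J$. It then makes at most $c\,2^i$ evaluations. Each failure to finish uses $2c$ of them, so it fails at most $2^{i-1}$ times. By downward induction no copy exceeds its horizon, and we fall back on $y$ at most once. The regret is at most
$$\sum_{i=1}^J\big(2.6\sqrt{K2^i}+1\big)+1\le13\sqrt{KT}+J+1,$$
and a round uses at most $m=2cJ$ evaluations.

(b) Divide time into blocks of $m$ rounds, and play $y$ in the first block. Let two copies of the algorithm in (a), each with horizon $T'=\max\{2,\lceil T/m\rceil\}$, take the later blocks alternately. A copy plays one point throughout its block and receives the sum of the block's utilities divided by $m$. It computes that point during the preceding block, at one evaluation per round. The regret is at most $m+2m(13\sqrt{KT'}+J+1)$, and $m=O(\log^3T)$.
\end{proof}

We do not know whether a constant number of evaluations per round can give regret $O(\sqrt{KT})$ with no logarithmic loss for all $\X$ and $\Phi$.

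\section{Applications}
\label{sec:apps}

Costs per round in this section are averages, as in Corollary~\ref{cor:amortized}(a). Running times count arithmetic operations, including exponentials.

\subsection{Finite Families}

Given affine maps $\phi_1,\ldots,\phi_k:\X\to\X$ with $k\ge2$, let $\Theta$ be the simplex and $\phi_\theta=\sum_i\theta_i\phi_i$. The entropy is admissible and bounded by $\log k$. We get regret $O(\sqrt{T\log k})$ with $O(\log^2T)$ evaluations per round. This regret is optimal in general, because constant maps give prediction with $k$ experts.

The direct way to compute the rewards $u_t(\phi_i(x_t))$ is to apply every map to $x_t$. Our whole algorithm costs only $O(\log^2T)$ times as much. For example, let $\X$ be the set of $n\times n$ density matrices, and let the $\phi_i$ be quantum channels with a bounded number of Kraus operators. A round takes $O(k\log^2T)$ products of $n\times n$ matrices, whereas the fixed-point equation is a linear system in $n^2$ unknowns.

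\subsection{Convex Families}

Let $F$ be a $\nu$-self-concordant barrier for $\Theta$, and let $R=7(F-\min F)$. For $\theta\in\Theta$, the point $\theta'=(1-1/T)\theta+\theta_0/T$ has $R(\theta')\le7\nu\log T$ by \eqref{eq:growth}. Since $\ell_t$ takes values in $[0,1]$, we also have $\Reg_T(\theta)\le\Reg_T(\theta')+1$. Hence
$$\max_{\theta\in\Theta}\Reg_T(\theta)\le7\sqrt{\nu T\log T}+2$$
with $O(\log^2T)$ evaluations per round. For a Euclidean ball of any dimension, $\nu=O(1)$ and the leader has a closed form. For other sets the leader may itself be costly to compute, and our result does not reduce that cost.

\subsection{Linear-Swap Regret in Extensive-Form Games}

A player with perfect recall faces a tree with a set $\I$ of decision points and a set $\Sigma$ of $d$ sequences. Each sequence other than the empty one $\varnothing$ has the form $\sigma=Ia$, where $a$ is an action at the decision point $I=\iota(\sigma)$. Each $I$ has a parent sequence $p_I$, and we write $C_\sigma=\{I:p_I=\sigma\}$. The strategy set is
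$$\X=\Big\{x\in\R_{\ge0}^\Sigma:\ x(\varnothing)=1,\ \ \sum_ax(Ia)=x(p_I)\text{ for all }I\in\I\Big\}.$$
Since $x(\varnothing)=1$, affine functions on $\X$ are linear, and we take $u_t$ to be given as a vector. \emph{Linear-swap regret} is regret against all affine maps $\X\to\X$. Farina and Pipis \cite{FP23} gave the first polynomial-time algorithm for it. Zhang, Farina and Sandholm \cite{ZFS24} reduced the work per round to $O(d^2)$ operations plus a fixed-point computation, using the following description of the deviations.

\begin{proposition}[\cite{ZFS24}]
\label{prop:utc}
The affine maps $\X\to\X$ are exactly the maps $x\mapsto Ax$, where $A\in\R_{\ge0}^{\Sigma\times\Sigma}$ and some $B\in\R_{\ge0}^{\I\times\I}$ satisfy $A(\varnothing,\sigma)=\mathbf 1[\sigma=\varnothing]$ and
\begin{align}
\label{eq:flow}
A(p_I,\sigma)+B(I,\iota(\sigma))=\sum_aA(Ia,\sigma)+\sum_{I'\in C_\sigma}B(I,I')\qquad(I\in\I,\ \sigma\in\Sigma).
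\end{align}
Terms involving $\iota(\varnothing)$ are read as zero.
\end{proposition}

A short proof is included in Section~\ref{sec:proofs}. Theorem~\ref{thm:main} removes the fixed-point computation.

\begin{corollary}
\label{cor:efg}
There is a deterministic algorithm with linear-swap regret at most $4d\sqrt T+1$ that uses $O(d^2\log^2T)$ operations per round.
\end{corollary}
\begin{proof}
Define a \emph{plan} at the node $(I,\sigma)$ recursively. It is one of the following:
\begin{itemize}
\item an action $a$ at $I$, recorded as $A(Ia,\sigma)=1$, with a plan at each node $(\tilde I,\sigma)$, $\tilde I\in C_{Ia}$;
\item a decision point $I'\in C_\sigma$, recorded as $B(I,I')=1$, with a plan at each node $(I,I'a')$, where $a'$ ranges over the actions at $I'$.
\end{itemize}
A full plan consists of a plan at each $(I,\varnothing)$ with $I\in C_\varnothing$. Its record also has $A(\varnothing,\varnothing)=1$, and all entries not mentioned are zero.

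The nodes that follow a single choice lie in disjoint subtrees in one of their two coordinates. A full plan therefore visits no node twice, and it is determined by its binary record. So there are at most $2^{2d^2}$ full plans. Equation \eqref{eq:flow} says that one choice is made for each visit to a node, so every record satisfies it. Conversely, take any solution $(A,B)$, and draw a plan by choosing at each visited node with probabilities proportional to the terms on the right of \eqref{eq:flow}. By induction from the root, the expected record is $(A,B)$. Every affine self-map is thus a mixture of full plans, and we apply Corollary~\ref{cor:amortized}(a) with the entropy on full plans and $K=2d^2$.

The reward of a plan is $u_t^{\mathsf T}Ax_t$. Hence $z_t$ assigns to a plan the value $\langle Z,A\rangle$ for a $d\times d$ matrix $Z$, which is maintained in $O(d^2)$ operations per round. Exponential weights can now be computed by dynamic programming, as in \cite{TW03}. The total weight of the plans at a node satisfies
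$$W(I,\sigma)=\sum_ae^{Z(Ia,\sigma)}\prod_{\tilde I\in C_{Ia}}W(\tilde I,\sigma)+\sum_{I'\in C_\sigma}\prod_{a'}W(I,I'a'),$$
and $\theta_t$ makes each choice with probability proportional to its term in this sum. These equations have $O(d^2)$ factors in all. One pass computes $W$, and a second pass from the root computes the expected record, which gives the matrix of $\phi_{\theta_t}$. An evaluation in \eqref{eq:move} is a matrix-vector product with a convex combination of two such matrices.
\end{proof}

\subsection{Computing Equilibria}

Consider a game in which each payoff lies in $[0,1]$ and is affine in each player's strategy. If every player has $\Phi$-regret at most $\epsilon T$, then the uniform distribution on the $T$ played profiles is an $\epsilon$-approximate $\Phi$-equilibrium. For finite affine families with $\log|\Phi|\le K$, we reach such an equilibrium in $O(K/\epsilon^2)$ rounds with
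$$O\Big(\frac K{\epsilon^2}\log^2\frac{2K}\epsilon\Big)$$
evaluations per player. Averaging iterates afresh in each round, as in \cite{ZAFS24}, takes order $K/\epsilon^3$. With $K=2d^2$, the bound applies to linear correlated equilibria of extensive-form games.

\section{Proofs}
\label{sec:proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:hellinger}}]
Let $p_i,p'_i$ be finitely supported on $\Theta$ with means $\theta_i,\theta'_i$, and let $P,P'$ be the two product distributions. As $f$ is affine in each argument, the two values in the statement are $\E_Pf$ and $\E_{P'}f$. They differ by at most
$$\frac12\sum_\omega|P(\omega)-P'(\omega)|\le\frac12H(P,P')\,\big\|\sqrt P+\sqrt{P'}\big\|_2\le H(P,P').$$
Moreover,
$$1-\tfrac12H(P,P')^2=\prod_i\big(1-\tfrac12H(p_i,p'_i)^2\big)\ge1-\tfrac12\sum_iH(p_i,p'_i)^2.$$
Take the infimum over each pair $p_i,p'_i$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:admissible}}]
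(a) The leader has coordinates proportional to $e^{z(e_i)}$, and $D_z(\theta)=\KL(\theta\,\|\,\theta[z])$. Regard $\theta$ and $\theta[z]$ as distributions on the vertices of the simplex. Their means are $\theta$ and $\theta[z]$, and $H^2\le\KL$.

(b) The leader $\bar\theta=\theta[z]$ is interior, and the linear part of $z$ equals $7\nabla F(\bar\theta)$. Let $r=\|\theta-\bar\theta\|_{\bar\theta}$ be the distance in the local norm of $F$. By \eqref{eq:lower},
$$D_z(\theta)\ge7\big(r-\log(1+r)\big).$$
If $r>1$, this exceeds $7(1-\log2)>2\ge h(\bar\theta,\theta)^2$. The case $r=0$ is trivial. If $0<r\le1$, the points $\bar\theta\pm(\theta-\bar\theta)/r$ belong to $\Theta$ by \eqref{eq:dikin}. On these two points, the weights $(\frac12,\frac12)$ give mean $\bar\theta$ and the weights $(\frac{1+r}2,\frac{1-r}2)$ give mean $\theta$. The $\chi^2$ divergence of the second from the first is $r^2$. Since $r-\log(1+r)\ge r^2/4$ on $[0,1]$, we get $h(\bar\theta,\theta)^2\le r^2\le D_z(\theta)$.
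\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:interpolation}}]
For $a,b\ge0$, not both zero, let $g(\alpha)=(a^2\cos^2\alpha+b^2\sin^2\alpha)^{1/2}$. The Cauchy--Schwarz inequality gives
$$(a+b)\sin\alpha\cos\alpha=(a\cos\alpha)\sin\alpha+(b\sin\alpha)\cos\alpha\le g(\alpha).$$
So $|g'(\alpha)|=|b^2-a^2|\sin\alpha\cos\alpha/g(\alpha)\le|b-a|$ on $(0,\pi/2)$.

Now let $p,p'$ have means $\theta,\theta'$, and put $p_i=\cos^2(\frac{\pi i}{2n})\,p+\sin^2(\frac{\pi i}{2n})\,p'$, which has mean $\vartheta_i$. Apply the bound at each atom $\omega$, with $a=\sqrt{p(\omega)}$ and $b=\sqrt{p'(\omega)}$. This gives $H(p_{i-1},p_i)\le\frac\pi{2n}H(p,p')$. Hence $h(\vartheta_{i-1},\vartheta_i)\le\frac\pi{2n}h(\theta,\theta')$, and we square and sum over $i$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:residual}}]
Fix $t$, and let $\mathcal A(t)$ be the set of nonzero rounds among $t,t^-,(t^-)^-,\ldots$. Concatenate the sequences \eqref{eq:move} used along the path from $0$ to $t$. We obtain $\vartheta_0=\theta_0,\vartheta_1,\ldots,\vartheta_N=\theta_t$ with
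$$x_t=\Gamma(x_0),\qquad\Gamma=\phi_{\vartheta_N}\circ\cdots\circ\phi_{\vartheta_1}.$$
For $t=0$ we have $N=0$ and $\Gamma$ is the identity. By Lemma~\ref{lem:interpolation} and admissibility,
\begin{align}
\label{eq:energy}
\sum_{i=1}^Nh(\vartheta_{i-1},\vartheta_i)^2\le\frac{\pi^2}4\sum_{s\in\mathcal A(t)}\frac{d_s}{n_s}.
\end{align}

We compare both $x_t$ and $\phi_{\theta_t}(x_t)$ with the point $w=\Gamma(\phi_{\theta_0}(x_0))$. All the maps are affine, so the average defining $x_0$ telescopes:
$$u_t(w)-u_t(x_t)=\frac{u_t(\Gamma(\phi_{\theta_0}^T(y)))-u_t(\Gamma(y))}T\le\frac1T.$$
Next, the function $f(\xi_0,\ldots,\xi_N)=u_t(\phi_{\xi_N}\circ\cdots\circ\phi_{\xi_0}(x_0))$ takes values in $[0,1]$ and is affine in each argument. We have
$$u_t(w)=f(\vartheta_0,\ldots,\vartheta_{N-1},\vartheta_N),\qquad u_t(\phi_{\theta_t}(x_t))=f(\vartheta_1,\ldots,\vartheta_N,\vartheta_N).$$
Theorem~\ref{thm:hellinger} and \eqref{eq:energy} now give
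$$\rho_t\le\frac1T+\frac\pi2\Big(\sum_{s\in\mathcal A(t)}\frac{d_s}{n_s}\Big)^{1/2}.$$

A round $s\ge1$ belongs to $\mathcal A(t)$ exactly when $s\le t<s+2^{v(s)}$. Since $n_s\ge q\,2^{v(s)}$, it follows that $\sum_t\sum_{s\in\mathcal A(t)}d_s/n_s\le M/q$. Sum the last display over $t$ and use the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:negative}}]
For affine functions $z,g$ and $b>0$, let
$$V_z(g,b)=\max_{\theta\in\Theta}\{g(\theta)-b\,D_z(\theta)\}=b\big(\Psi(z+g/b)-\Psi(z)\big).$$
The maximum is attained at $\theta[z+g/b]$. We use three facts. The second expression for $V$ shows that
\begin{align}
\label{eq:chain}
V_z(g,b)+V_{z+g/b}(g',b)=V_z(g+g',b).
\end{align}
Substituting the maximizer for $b+\delta$ into the problem for $b$ gives
\begin{align}
\label{eq:bonus}
V_z(g,b)\ge V_z(g,b+\delta)+\delta\,D_z\big(\theta[z+g/(b+\delta)]\big).
\end{align}
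Finally, let $\ell:\Theta\to[0,1]$ be affine. Theorem~\ref{thm:hellinger} with $n=1$ and \eqref{eq:admissible} give $\ell(\theta)-\ell(\theta[z])\le\sqrt{D_z(\theta)}$, so
\begin{align}
\label{eq:stable}
V_z(\ell,\beta)\le\ell(\theta[z])+\frac1{4\beta}.
\end{align}
The last term can be omitted when $\ell=0$.

Set $\ell_t=0$ for $T\le t<2^J$, and extend $z_t$, $\theta_t$ and $d_t$ to these rounds. A \emph{block of level $j$} is an interval of integers $S=[s,s+2^j)\subseteq[0,2^J)$ with $s$ divisible by $2^j$. For such a block write
$$g_S=\sum_{t\in S}\ell_t,\qquad e_S=D_{z_s}\big(\theta[z_s+g_S/b_j]\big)\ge0.$$
We claim that
\begin{align}
\label{eq:induction}
\sum_{t\in S}\ell_t(\theta_t)\ \ge\ V_{z_s}(g_S,b_j)+\delta e_S+\delta\sum_{t\in S,\,t\ne s}d_t-\frac{|S\cap[0,T)|}{4\beta}.
\end{align}
For $j=0$ this is \eqref{eq:stable} followed by \eqref{eq:bonus}, because $b_0=\beta+\delta$.

Suppose the claim holds at level $j$. Let $S$ be a block of level $j+1$ that starts at $s$ and has halves $S'$ and $S''$. The first round $m=s+2^j$ of $S''$ has $v(m)=j$ and $m^-=s$. Therefore $z_m=z_s+g_{S'}/b_j$ and $e_{S'}=d_m$. Add \eqref{eq:induction} for the two halves, discard $e_{S''}$, and use \eqref{eq:chain}:
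$$\sum_{t\in S}\ell_t(\theta_t)\ \ge\ V_{z_s}(g_S,b_j)+\delta\sum_{t\in S,\,t\ne s}d_t-\frac{|S\cap[0,T)|}{4\beta}.$$
By \eqref{eq:bonus}, $V_{z_s}(g_S,b_j)\ge V_{z_s}(g_S,b_{j+1})+\delta e_S$. This proves the claim at level $j+1$.

Apply \eqref{eq:induction} to $S=[0,2^J)$. Since $z_0=0$ and $\min R=0$, we have $D_{z_0}=R$. Thus $V_{z_0}(g_S,b_J)\ge\sum_t\ell_t(\theta)-b_JR(\theta)$. Discarding $e_S$ and the terms $d_t$ with $t\ge T$ gives the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:utc}}]
Suppose $(A,B)$ satisfies the constraints and $x\in\X$. Multiply \eqref{eq:flow} by $x(\sigma)$ and sum over $\sigma$. The terms in $B$ cancel because $\sum_{a'}x(I'a')=x(p_{I'})$. Hence $Ax\in\X$.

For the converse, take $c\in\R^\Sigma$ and define, from the leaves upward,
$$U(\sigma)=c(\sigma)+\sum_{I'\in C_\sigma}m_c(I'),\qquad m_c(I')=\min_{a'}U(I'a'),\qquad\bar c(\sigma)=U(\sigma)-m_c(\iota(\sigma)).$$
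Then
\begin{align}
\label{eq:reduced}
\bar c(\sigma)+m_c(\iota(\sigma))=c(\sigma)+\sum_{I'\in C_\sigma}m_c(I'),
\end{align}
so $c$ and $\bar c$ define the same function on $\X$, by the same cancellation. We have $\bar c(\sigma)\ge0$ for $\sigma\ne\varnothing$, and $\bar c(\varnothing)=\min_{x\in\X}\langle c,x\rangle$. As $\X$ contains a strictly positive vector, two vectors that define the same function on $\X$ differ by a combination of the vectors $\sum_ae_{Ia}-e_{p_I}$. Adding a multiple of one of these to $c$ shifts $m_c(I)$ and every $U(Ia)$ by the same amount, and leaves $\bar c$ unchanged. So $\bar c$ depends only on the function.

Given an affine $\phi:\X\to\X$, let the row $A(\sigma',\cdot)$ be the vector $\bar c$ of the non-negative function $x\mapsto\phi(x)(\sigma')$. Then $A\ge0$, $\phi(x)=Ax$, and $A(\varnothing,\cdot)=e_\varnothing$. For $I\in\I$, the vector $c=\sum_aA(Ia,\cdot)\ge0$ represents $x\mapsto\phi(x)(p_I)$, so $\bar c=A(p_I,\cdot)$. With $B(I,\cdot)=m_c\ge0$, equation \eqref{eq:reduced} becomes \eqref{eq:flow}.
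\end{proof}

\section{Nonlinear Deviations}
\label{sec:nonlinear}

Suppose now that $\phi_\theta(x)$ is affine in $\theta$ only. The method of \cite{ZAFS24} still applies if the learner plays a random point of the orbit in place of its average. We show that its cost cannot be improved by methods that reach $\X$ only through the deviations.

A \emph{black-box learner} keeps a pool of points, initially $\{y\}$, and plays only points from the pool. It may add convex combinations of pool points for free. It may add $\phi_\theta(x)$, for any $\theta\in\Theta$ and any $x$ in the pool, at the cost of one evaluation. It may be randomized, and its choices may depend on $\X$, $\Phi$ and all past utilities. Our algorithms and the orbit method are of this kind. Algorithms that produce points by optimizing over $\X$ are not, and the theorem does not cover them. The proof uses a fresh orthogonal direction in each phase, as in lower bounds for learning with few switches \cite{CYLK20}.

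\begin{theorem}
\label{thm:lower}
Let $L\ge2$ be an integer and $T\ge L^2$. There are a cube $\X$, a Euclidean ball $\Theta$, continuous maps $\phi_\theta:\X\to\X$ that are affine in $\theta$, and a random sequence of utilities drawn in advance, with the following property. Every black-box learner that makes at most $L^3/4$ evaluations in total has
$$\E\max_{\theta\in\Theta}\Reg_T(\theta)\ge\frac T{24L}.$$
\end{theorem}
\begin{proof}
Divide $k=16L^7$ coordinates into $L^2$ groups of size $16L^5$. Let $\X=[-1,2]^k$ and $y=0$, and let $\Theta$ be the unit ball. Put $\tau=1/(4L)$. Let $\lambda(a)$ equal $0$ for $a\le\tau$ and $1$ for $a\ge2\tau$, and let it be linear in between. Define
$$\phi_\theta(x)_i=(1-\lambda(x_i))\,\theta_i+\lambda(x_i)\min\{x_i+1/L,\ 2\}.$$
There are $L^2$ phases of $\lfloor T/L^2\rfloor$ rounds each, and any remaining rounds have zero utility. In phase $r$ the utility is $u(x)=(x_{i_r}+1)/3$, where $i_r$ is drawn uniformly and independently from group $r$. Let $\theta^*=L^{-1}\sum_re_{i_r}\in\Theta$. For $i=i_r$,
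$$\phi_{\theta^*}(x)_i-x_i=(1-\lambda(x_i))(1/L-x_i)+\lambda(x_i)\min\{1/L,\ 2-x_i\}.$$
If $\lambda(x_i)<1$, then $x_i<1/(2L)$. The display is therefore never negative, and it is at least $1/(2L)$ whenever $x_i\le2-1/L$.

Call a coordinate $i$ \emph{touched} once the learner has evaluated a map with $\theta_i>\tau$. Until then, every pool point has $x_i\le\tau$. An evaluation touches at most $1/\tau^2=16L^2$ coordinates, so at most $4L^5$ are ever touched. The set touched before phase $r$ is independent of $i_r$, and so it contains $i_r$ with probability at most $1/4$. Also, at most $L^2/4$ phases contain $L$ or more evaluations. In expectation, then, at least $L^2/2$ phases begin with $i_r$ untouched and contain fewer than $L$ evaluations.

Since $\phi_\theta(x)_i\le\max\{1,x_i+1/L\}$, every point played in such a phase has $x_{i_r}\le2-1/L$. Each of its rounds adds at least $1/(6L)$ to $\Reg_T(\theta^*)$. The expected regret is thus at least $\frac{L^2}2\cdot\frac T{2L^2}\cdot\frac1{6L}$.
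\end{proof}

With polylogarithmically many evaluations per round, a black-box learner therefore has worst-case regret $T^{2/3}/\mathrm{polylog}\,T$ or more. Taking $L$ to be a small multiple of $\sqrt T$ shows that regret $O(\sqrt T)$ requires $\Omega(T^{3/2})$ evaluations. This matches the orbit method run with gradient ascent on $\Theta$. For affine deviations indexed by the same ball, Section~\ref{sec:apps} gives regret $O(\sqrt{T\log T})$ with $O(T\log^2T)$ evaluations.

\section{Facts about Self-Concordant Barriers}
\label{sec:barriers}

Let $\Theta\subset\R^k$ be compact and convex with non-empty interior. A $\nu$-self-concordant barrier is a convex $C^3$ function $F$ on the interior that tends to infinity at the boundary and satisfies
$$|D^3F(\theta)[w,w,w]|\le2\|w\|_\theta^3,\qquad|DF(\theta)[w]|\le\sqrt\nu\,\|w\|_\theta,$$
where $\|w\|_\theta^2=D^2F(\theta)[w,w]$. Necessarily $\nu\ge1$. We set $F=\infty$ on the boundary. For interior $\bar\theta$, any $\theta\in\Theta$ and $r=\|\theta-\bar\theta\|_{\bar\theta}$, the following hold (\cite[Theorems 4.1.5 and 4.1.7]{Nes04} and \cite[Proposition 2.3.2]{NN94}):
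\begin{gather}
\label{eq:dikin}
\bar\theta+w\in\Theta\quad\text{whenever }\|w\|_{\bar\theta}\le1,\\
\label{eq:lower}
F(\theta)\ge F(\bar\theta)+DF(\bar\theta)[\theta-\bar\theta]+r-\log(1+r),\\
\label{eq:growth}
F\big((1-\alpha)\theta+\alpha\bar\theta\big)\le F(\bar\theta)+\nu\log(1/\alpha)\quad\text{for }0<\alpha\le1.
\end{gather}

\begin{thebibliography}{99}
\small

\bibitem{AHR08} J.~Abernethy, E.~Hazan, and A.~Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. In \emph{COLT}, 2008.

\bibitem{AFKLLS22} I.~Anagnostides, G.~Farina, C.~Kroer, C.-W.~Lee, H.~Luo, and T.~Sandholm. Uncoupled learning dynamics with $O(\log T)$ swap regret in multiplayer games. In \emph{NeurIPS}, 2022.

\bibitem{BM07} A.~Blum and Y.~Mansour. From external to internal regret. \emph{Journal of Machine Learning Research}, 8:1307--1324, 2007.

\bibitem{CYLK20} L.~Chen, Q.~Yu, H.~Lawrence, and A.~Karbasi. Minimax regret of switching-constrained online convex optimization: No phase transition. In \emph{NeurIPS}, 2020.

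\bibitem{CP20} X.~Chen and B.~Peng. Hedging in games: Faster convergence of external and swap regrets. In \emph{NeurIPS}, 2020.

\bibitem{CKPPRSV17} M.~B.~Cohen, J.~Kelner, J.~Peebles, R.~Peng, A.~B.~Rao, A.~Sidford, and A.~Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. In \emph{STOC}, 2017.

\bibitem{DDFG24} Y.~Dagan, C.~Daskalakis, M.~Fishelson, and N.~Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. In \emph{STOC}, 2024.

\bibitem{DFFPS25} C.~Daskalakis, G.~Farina, M.~Fishelson, C.~Pipis, and J.~Schneider. Efficient learning and computation of linear correlated equilibrium in general convex games. In \emph{STOC}, 2025.

\bibitem{FP23} G.~Farina and C.~Pipis. Polynomial-time linear-swap regret minimization in imperfect-information sequential games. In \emph{NeurIPS}, 2023.

\bibitem{Fen94} P.~M.~Fenwick. A new data structure for cumulative frequency tables. \emph{Software: Practice and Experience}, 24(3):327--336, 1994.

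\bibitem{GGM08} G.~J.~Gordon, A.~Greenwald, and C.~Marks. No-regret learning in convex games. In \emph{ICML}, 2008.

\bibitem{GJ03} A.~Greenwald and A.~Jafari. A general class of no-regret learning algorithms and game-theoretic equilibria. In \emph{COLT}, 2003.

\bibitem{GLS08} A.~Greenwald, Z.~Li, and W.~Schudy. More efficient internal-regret-minimizing algorithms. In \emph{COLT}, 2008.

\bibitem{HM00} S.~Hart and A.~Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. \emph{Econometrica}, 68(5):1127--1150, 2000.

\bibitem{HK07} E.~Hazan and S.~Kale. Computational equivalence of fixed points and no regret algorithms, and convergence to equilibria. In \emph{NIPS}, 2007.

\bibitem{NR13} H.~Narayanan and A.~Rakhlin. Efficient sampling from time-varying log-concave distributions. arXiv:1309.5977, 2013.

\bibitem{Nes04} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

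\bibitem{NN94} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{PR24} B.~Peng and A.~Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. In \emph{STOC}, 2024.

\bibitem{RS13} A.~Rakhlin and K.~Sridharan. Optimization, learning, and games with predictable sequences. In \emph{NIPS}, 2013.

\bibitem{SL07} G.~Stoltz and G.~Lugosi. Learning correlated equilibria in games with compact sets of strategies. \emph{Games and Economic Behavior}, 59(1):187--208, 2007.

\bibitem{SALS15} V.~Syrgkanis, A.~Agarwal, H.~Luo, and R.~E.~Schapire. Fast convergence of regularized learning in games. In \emph{NIPS}, 2015.

\bibitem{TW03} E.~Takimoto and M.~K.~Warmuth. Path kernels and multiplicative updates. \emph{Journal of Machine Learning Research}, 4:773--818, 2003.

\bibitem{ZAFS24} B.~H.~Zhang, I.~Anagnostides, G.~Farina, and T.~Sandholm. Efficient $\Phi$-regret minimization with low-degree swap deviations in extensive-form games. In \emph{NeurIPS}, 2024. arXiv:2402.09670.

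\bibitem{ZFS24} B.~H.~Zhang, G.~Farina, and T.~Sandholm. Mediator interpretation and faster learning algorithms for linear correlated equilibria in general extensive-form games. In \emph{ICLR}, 2024.

\bibitem{Zhang22} H.~Zhang. A simple adaptive procedure converging to forgiving correlated equilibria. arXiv:2207.06548, 2022.

\end{thebibliography}

\end{document}
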